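\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Shallow Ritz locks: the sharp threshold for the boundary penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep Ritz method imposes Dirichlet conditions through a penalty whose strength \(\lambda_n\) grows with the width \(n\) of the networks. For deep ReLU networks it converges however fast \(\lambda_n\) grows (cf. \cite{MZ19}). We show that shallow networks with activation \(\max\{0,t\}^k\) have a sharp threshold instead, on every smooth bounded domain of dimension at least three. Under a subpolynomially growing bound on the weights, the method converges if \(\lambda_n=o(n^{2k+2})\) and locks if \(\lambda_n\ge n^{2k+2+\varepsilon}\). In the second case, optimal ReLU networks on a ball converge to zero for every right hand side. We determine the rate in the penalised energy norm for every power law \(\lambda_n=n^a\), and we extend the threshold to nonlinear and higher order energies. On strongly convex domains ReLU networks lock at a polynomial penalty even without a weight bound, whereas in the plane they never lock. The proof connects the boundary values of networks to the counting of tangencies between curves.
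\end{abstract}

\noindent\textbf{Keywords:} Shallow ReLU networks, \(\Gamma\)-convergence, Boundary penalty, Locking

\tableofcontents

\section{Introduction}

The deep Ritz method of \cite{EY18} solves a variational problem by minimising its energy over neural networks, with a penalty in place of the Dirichlet condition. Its consistency was proved in \cite{MZ19} for ReLU networks of depth \(\lceil\log_2(d+1)\rceil+1\). At this depth the networks with exactly zero boundary values are dense in \(H^1_0(\Omega)\), so the penalty may grow at any speed. For general architectures, \cite{DMZ21} assume that the boundary values of suitable approximations decay fast enough to compensate the penalty. The error estimates of \cite{MZ22} likewise contain a term that increases with the penalty, as in the finite element analysis of \cite{Bab73}. These are sufficient conditions and upper bounds. They leave open whether a large penalty really destroys convergence and, if so, how large it may be.

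We answer this for shallow ReLU\(^k\) networks with controlled weights, the kind of ansatz class on which much of the quantitative theory rests (cf. \cite{Xu20}, \cite{LLW21}). The closest lower bounds that we know of are the saturation results of \cite{SX22} and \cite{MX25}. These limit how well a network approximates a non-zero function, whereas here the function to be approximated on the boundary is zero and the obstruction comes from the interior. It was observed in \cite{Shm26} that the kinks of different ReLU neurons cannot cancel exactly on a sphere in \(\R^d\), \(d\ge3\), which bounds the coefficients by the Lipschitz constant. We have to rule out approximate cancellation in an integral norm, with no separation between the neurons and with the right power of \(n\).

\subsection*{Main result}

Let \(\Omega\subset\R^d\), \(d\ge3\), be a smooth bounded domain. We consider the objective functions
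\[
L_n(\theta)=\frac12\int_\Omega|\nabla u_\theta|^2\dd x-f(u_\theta)+\lambda_n\int_{\partial\Omega}u_\theta^2\dd s,
\qquad u_\theta(x)=\sum_{i=1}^n c_i(w_i\cdot x+b_i)_+^k,
\]
where \(\lambda_n\to\infty\). The path norm of \(\theta\) is at most \(M_n\), where \(M_n\to\infty\) and \(M_n=n^{o(1)}\). These networks are universal approximators in \(H^1(\Omega)\). For quasi-minimisers \(\theta_n\) of \(L_n\), Theorem \ref{main} and Corollary \ref{quasi} give the following dichotomy.
\begin{enumerate}
\item If \(\lambda_n=o(n^{2k+2})\), then \(u_{\theta_n}\) converges in \(H^1(\Omega)\) to the solution of the Poisson problem.
\item If \(\lambda_n\ge n^{2k+2+\varepsilon}\) for some \(\varepsilon>0\), then every weak limit point of \((u_{\theta_n})\) is a polynomial of degree at most \(k\) on a non-empty open set that does not depend on \(f\). For strongly convex \(\Omega\) this set is all of \(\Omega\).
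\end{enumerate}
The first statement follows from known approximation rates, and the second is our main contribution. Following finite element terminology, we call it \emph{locking}. The critical exponent depends neither on the dimension nor on the domain, and it is the same for the \(p\)-Laplace operator. Theorem \ref{rates} shows how the rate of convergence decreases to zero as the penalty approaches the threshold.

\section{Notation and preliminaries}

\subsection{Preliminaries on shallow networks}

Throughout, \(k\ge1\) is an integer, \(t_+=\max\{0,t\}\), and \(P_k\) denotes the polynomials of degree at most \(k\).

\begin{definition}[Shallow network]
A \emph{shallow network} of width \(n\) is a tuple \(\theta=(c_i,w_i,b_i)_{i\le n}\) with \(c_i,b_i\in\R\) and \(w_i\in\R^d\). Its \emph{realisation} is the function \(u_\theta\) above and its \emph{path norm} is
\[\norm{\theta}\coloneqq\sum_{i=1}^n|c_i|\,(|w_i|+|b_i|)^k.\]
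For \(M\in(0,\infty]\) we write \(A_n(M)\) for the set of realisations of width \(n\) and path norm at most \(M\).
\end{definition}

Since \(t^k=t_+^k+(-1)^k(-t)_+^k\) and the \(k\)-th powers of affine functions span \(P_k\), every element of \(P_k\) is a realisation. The next result is due to \cite{SX22} for norms based on \(L^2\). The appendix contains a short proof of the version that we use.

\begin{theorem}[Approximation of smooth functions]\label{approx}
Let \(\Omega\subset\R^d\) be a smooth bounded domain. There are \(s\in\mathbb N\) and \(C>0\) such that for all \(v\in C^\infty(\overline\Omega)\) and \(n\in\mathbb N\) some \(v_n\in A_n(C\norm{v}_{C^s})\) satisfies
\[\norm{v-v_n}_{W^{j,\infty}(\Omega)}\le Cn^{j-k-1}\norm{v}_{C^s}\quad\text{for }j=0,\dots,k.\]
\end{theorem}

\subsection{Reminder on \texorpdfstring{\(\Gamma\)}{Gamma}-limits}

We work with the weak topology of a reflexive Banach space. A sequence \((F_n)\) \emph{\(\Gamma\)-converges} to \(F\) if \(F(u)\le\liminf F_n(u_n)\) whenever \(u_n\rightharpoonup u\), and if every \(u\) has a \emph{recovery sequence} \(u_n\rightharpoonup u\) with \(F_n(u_n)\to F(u)\). Once the liminf inequality is known, recovery sequences are only needed where \(F\) is finite. We call \((u_n)\) a sequence of \emph{quasi-minimisers} if \(F_n(u_n)\le\inf F_n+o(1)\). If such a sequence is bounded and the \(\Gamma\)-limit \(F\) has a unique minimiser \(u\), then \(u_n\rightharpoonup u\) and \(F_n(u_n)\to F(u)\) (cf. \cite{DM93}).

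\subsection{Preliminaries from geometry}

A smooth bounded domain is \emph{strongly convex} if it is convex and all principal curvatures of its boundary are positive. On a general domain, locking takes place on the following subsets.

\begin{definition}[Cap]
Let \(\omega\subseteq\Omega\) be non-empty, open and convex. Let \(\Sigma\) be the set of points of \(\partial\Omega\) near which \(\omega\) and \(\Omega\) coincide and at which all principal curvatures are positive. We call \(\omega\) a \emph{cap} if every line that meets \(\omega\) also meets \(\Sigma\).
\end{definition}

A strongly convex domain is a cap of itself, and every smooth bounded domain has a cap. Indeed, near a point of \(\overline\Omega\) farthest from the origin, \(\Omega\) is given in suitable coordinates by \(x_d>\zeta(x')\), where \(\zeta(0)=0\), \(\nabla\zeta(0)=0\) and \(\nabla^2\zeta>0\). For small \(\eta>0\) the set \(\{\zeta(x')<x_d<\eta\}\) is a cap, because a line through it meets its boundary twice and the hyperplane \(x_d=\eta\) at most once.

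A family of \emph{pseudo-parabolas} consists of graphs of continuous functions \(\R\to\R\), any two of which meet at most twice and cross wherever they meet. The next theorem is the only deep result that we import. It was proved with an additional logarithm in \cite{MT06}.

\begin{theorem}[Cutting, {\cite[Corollary 1.11]{JJMT24}}]\label{cutting}
Any \(N\) pseudo-parabolas can be cut into at most \(CN^{3/2}\) arcs, any two of which meet at most once. The constant \(C\) is absolute.
\end{theorem}

\section{\texorpdfstring{\(\Gamma\)}{Gamma}-limits for variational energies of shallow networks}

We first describe the mechanism. Each neuron has a kink along a hyperplane, and this kink reaches the boundary. If the boundary values are much smaller than \(n^{-k-1}\), then kinks of opposite signs must cancel there within a distance much smaller than \(1/n\). Cancellation between almost equal hyperplanes also takes place in the interior. Cancellation between distant hyperplanes requires their traces on the boundary to be almost tangent, and Theorem \ref{cutting} shows that there are too few tangencies for this. Hence no kinks survive in the limit, and what remains is a polynomial.

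\subsection{The threshold for the Dirichlet energy}

\begin{setting}\label{setting}
Let \(\Omega\subset\R^d\) be a smooth bounded domain with \(d\ge3\), and let \(f\in H^1(\Omega)'\). Let \(\lambda_n,M_n\in[1,\infty)\) both tend to infinity and put \(A_n\coloneqq A_n(M_n)\). We write
\[G_\lambda(u)\coloneqq\frac12\int_\Omega|\nabla u|^2\dd x+\lambda\int_{\partial\Omega}u^2\dd s-f(u)\]
and define functionals \(F_n\), \(F\) and \(F^{\mathrm{lock}}\) on \(H^1(\Omega)\) by
\[F_n=G_{\lambda_n}\text{ on }A_n,\qquad F=G_0\text{ on }H^1_0(\Omega),\qquad F^{\mathrm{lock}}=G_0\text{ on }P_k\cap H^1_0(\Omega),\]
each being \(\infty\) elsewhere. The minimiser \(u^*\) of \(F\) is the solution of \(-\Delta u^*=f\) with zero boundary values.
\end{setting}

The key is the following inequality, which controls the derivatives of order \(k+1\) of a network in the interior by its boundary values. We prove it in Section \ref{sec:proof}.

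\begin{theorem}[Boundary inequality]\label{boundary}
There is \(K=K(k)\) with the following property. Let \(d\ge3\), let \(\omega\) be a cap of \(\Omega\), and let \(\varphi\in C_c^\infty(\omega)\) and \(|\alpha|=k+1\). For all \(n\ge3\), \(1\le M<\infty\), \(u\in A_n(M)\) and all \(g\) with \(\norm{g}_{C^{k+1}(\partial\Omega)}\le M\) we have
\[
\left|\int_\Omega u\,\partial^\alpha\varphi\dd x\right|\le Cn^{k+1}(M\log n)^K\norm{u-g}_{L^1(\partial\Omega)}+C(M\log n)^{-1/2},
\]
where \(C\) depends only on \(\Omega\), \(\omega\), \(\varphi\) and \(k\).
\end{theorem}

\begin{theorem}[Sharp threshold]\label{main}
In Setting \ref{setting} the following statements hold.
\begin{enumerate}
\item[(i)] If \(\lambda_n=o(n^{2k+2})\), then \((F_n)\) \(\Gamma\)-converges to \(F\).
\item[(ii)] Let \(\lambda_n\ge n^{2k+2}(M_n\log n)^{2K+1}\) for large \(n\). If \(u_n\rightharpoonup u\) and \(F_n(u_n)\) is bounded above along a subsequence, then \(u\in H^1_0(\Omega)\) and \(u\) is a polynomial of degree at most \(k\) on every cap. In particular, \((F_n)\) does not \(\Gamma\)-converge to \(F\). If \(\Omega\) is strongly convex, it \(\Gamma\)-converges to \(F^{\mathrm{lock}}\).
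\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \(u_n\rightharpoonup u\) and \(F_n(u_n)\le C\) along a subsequence. Then \(u_n\in A_n\) and
\begin{equation}\label{smalltrace}
\norm{u_n}_{L^2(\partial\Omega)}\le C\lambda_n^{-1/2}.
\end{equation}
Thus \(u\in H^1_0(\Omega)\). As in \cite{MZ19}, the weak lower semicontinuity of the Dirichlet integral now gives the liminf inequality for \(F\), whatever the growth of \(\lambda_n\).

For (i), let \(v\in C_c^\infty(\Omega)\) and take \(v_n\) from Theorem \ref{approx}. Then \(v_n\in A_n\) for large \(n\), \(v_n\to v\) in \(H^1(\Omega)\), and
\[\lambda_n\norm{v_n}^2_{L^2(\partial\Omega)}\le C\lambda_nn^{-2k-2}\to0.\]
A diagonal argument gives strongly convergent recovery sequences for all \(v\in H^1_0(\Omega)\).

For (ii), we insert \eqref{smalltrace} into Theorem \ref{boundary} with \(g=0\) and obtain
\[\left|\int_\Omega u_n\,\partial^\alpha\varphi\dd x\right|\le C(M_n\log n)^{-1/2}\to0.\]
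So all derivatives of \(u\) of order \(k+1\) vanish on the cap. In particular, a non-zero element of \(C_c^\infty(\omega)\) has no recovery sequence for \(F\). If \(\Omega\) is strongly convex, we take \(\omega=\Omega\) and get the liminf inequality for \(F^{\mathrm{lock}}\). Each \(u\in P_k\cap H^1_0(\Omega)\) lies in \(A_n\) for large \(n\) and is recovered by the constant sequence.
\end{proof}

\begin{corollary}[Limits of trained networks]\label{quasi}
Let \((u_n)\) be a sequence of quasi-minimisers of \((F_n)\). In case (i) it converges to \(u^*\) strongly in \(H^1(\Omega)\). In case (ii) it is bounded, and each weak limit point is a polynomial of degree at most \(k\) on every cap. If moreover \(k=1\) and \(\Omega\) is strongly convex, then \(u_n\to0\) strongly in \(H^1(\Omega)\) for every \(f\).
\end{corollary}

\begin{proof}
We have \(G_1(u_n)\le F_n(u_n)\le F_n(0)+o(1)=o(1)\). By Friedrichs' inequality
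\[\norm{u}_{H^1(\Omega)}\le C\norm{\nabla u}_{L^2(\Omega)}+C\norm{u}_{L^2(\partial\Omega)}\]
the sequence is bounded. Theorem \ref{main} identifies the weak limits, where we use \(P_1\cap H^1_0(\Omega)=\{0\}\). When there is a \(\Gamma\)-limit with minimiser \(u\), the convergence of the energies gives \(\limsup\norm{\nabla u_n}_{L^2}\le\norm{\nabla u}_{L^2}\), so the convergence is strong.
\end{proof}

We turn to rates. Let \(u_\lambda\) be the minimiser of \(G_\lambda\) on \(H^1(\Omega)\) and define the penalised energy norm by
\[\norm{v}_\lambda^2\coloneqq\tfrac12\norm{\nabla v}^2_{L^2(\Omega)}+\lambda\norm{v}^2_{L^2(\partial\Omega)}.\]
Then \(G_\lambda(v)-G_\lambda(u_\lambda)=\norm{v-u_\lambda}_\lambda^2\), so the method computes a best approximation of \(u_\lambda\) in this norm. The error of this best approximation is the quantity that drives the estimate in \cite[Theorem 9]{MZ22}. We can now determine its order.

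\begin{theorem}[Sharp rates]\label{rates}
In Setting \ref{setting} let \(\lambda_n=n^a\) with \(a>0\), let \(M_n=n^{o(1)}\) and let \(f\in C^\infty(\overline\Omega)\). Assume that there is a cap on which \(u^*\) is not a polynomial of degree at most \(k\). Then
\[
\inf_{v\in A_n}\norm{v-u_{\lambda_n}}_{\lambda_n}=n^{-r(a)+o(1)},\qquad
r(a)=\begin{cases}k&a\le2,\\ k+1-a/2&2\le a\le 2k+2,\\ 0&a\ge 2k+2.\end{cases}
\]
Further, minimisers \(u_n\) of \(F_n\) satisfy \(\norm{u_n-u^*}_{H^1(\Omega)}\ge n^{-(2k+2-a)_+-o(1)}\).
\end{theorem}

\begin{proof}
The function \(u_\lambda-u^*\) is harmonic, and its trace \(\psi\) solves \((\mathcal N+2\lambda)\psi=-\partial_\nu u^*\), where \(\mathcal N\) is the Dirichlet-to-Neumann operator. This operator is non-negative, self-adjoint and elliptic of order one, so \(\norm{(1+\mathcal N)^s\,\cdot\,}_{L^2}\) is an equivalent norm on \(H^s(\partial\Omega)\). The spectral theorem gives \(\norm{\psi}_{H^s}\le C_s/\lambda\) for all \(s\). Hence \(u_\lambda\to u^*\) in \(C^\infty(\overline\Omega)\).

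Theorem \ref{approx} applied to \(u_{\lambda_n}\) therefore bounds the infimum by \(C(n^{-k}+n^{a/2-k-1})\). The choice \(v=0\) bounds it by a constant. This proves the upper bound.

For the lower bound we begin with the usual saturation argument. There are a direction \(e\) and a small cube with an edge parallel to \(e\) on which \(|\partial_e^{k+1}u_{\lambda_n}|\ge c\) for large \(n\). Each segment through the cube in direction \(e\) splits into at most \(n+1\) intervals on which \(\partial_ev\) is a polynomial of degree less than \(k\). An interval of length \(h\) contributes at least \(ch^{2k+1}\) to \(\int|\partial_e(v-u_{\lambda_n})|^2\). Summing and integrating, we get \(\norm{v-u_{\lambda_n}}_{\lambda_n}\ge cn^{-k}\).

Next, choose \(\varphi\) and \(\alpha\) as in Theorem \ref{boundary} with \(\int u^*\partial^\alpha\varphi\ne0\). That theorem yields \(c_1>0\) such that, uniformly in \(v\in A_n\) and for both \(g=0\) and \(g=u_{\lambda_n}\),
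\begin{equation}\label{alternative}
\norm{v-u^*}_{H^1(\Omega)}\ge c_1\qquad\text{or}\qquad\norm{v-g}_{L^2(\partial\Omega)}\ge n^{-k-1-o(1)}.
\end{equation}
With \(g=u_{\lambda_n}\) and Friedrichs' inequality we find \(\norm{v-u_{\lambda_n}}_{\lambda_n}\ge\min\{c,n^{a/2-k-1-o(1)}\}\). This completes the proof of the first assertion.

Finally, \(tu_n\in A_n\) for \(t\in[0,1]\), so the derivative of \(G_{\lambda_n}(tu_n)\) at \(t=1\) is non-positive. Since \(f(u^*)=\norm{\nabla u^*}_{L^2}^2\) and \((u_n)\) is bounded, it follows that
\[2\lambda_n\norm{u_n}^2_{L^2(\partial\Omega)}\le f(u_n)-\norm{\nabla u_n}^2_{L^2}\le C\norm{u_n-u^*}_{H^1(\Omega)}.\]
Now \eqref{alternative} with \(g=0\) gives the second assertion.
\end{proof}

\subsection{Proof of the boundary inequality}\label{sec:proof}

We start with a statement about weighted curves in the plane. It says that at a resolution finer than \(1/N\) only a small part of the weight of \(N\) curves can be matched between curves of different slope or curvature. The use of tangency rectangles and random sampling goes back to \cite{Wol00}, and the idea of counting tangencies by turning them into double crossings is taken from \cite{PYZ22}.

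\begin{lemma}[Matching]\label{matching}
Let \(\Lambda\ge2\), \(N\ge2\), \(0<\delta\le1/N\), and let \(I\) be a compact interval of length at most one. Let \(\gamma_1,\dots,\gamma_N\in C^3(I)\) satisfy \(|\gamma_i'|,|\gamma_i''|,|\gamma_i'''|\le\Lambda\), and suppose that any two of their graphs meet at most twice and only transversally. Let \(m_i\ge0\) be weights with sum \(M\). Let \(\pi_{ij}=\pi_{ji}\colon I\to[0,\infty)\) be measurable with \(\sum_j\pi_{ij}\le m_i\), and suppose that \(\pi_{ij}(t)>0\) only if \(D_{ij}\coloneqq\gamma_i-\gamma_j\) satisfies
\[|D_{ij}(t)|\le\delta\qquad\text{and}\qquad|D_{ij}'(t)|+|D_{ij}''(t)|\ge1/\Lambda.\]
Then, with an absolute constant \(C_0\),
\[\sum_{i,j}\int_I\pi_{ij}\dd t\le\Lambda^{C_0}M(N\delta)^{1/3}\log(1/\delta).\]
\end{lemma}

\begin{proof}
In this proof \(\lesssim\) hides a fixed power of \(\Lambda\). We put \(\eta\coloneqq(N\delta)^{1/3}\le1\) and write \(m(S)=\sum_{i\in S}m_i\).

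\medskip\noindent\textbf{Step 1.} We reduce to two families with separated curvatures. After splitting \(I\) into \(\lesssim1\) pieces we may assume \(|I|\le1/(16\Lambda^2)\). Then \(D_{ij}'\) and \(D_{ij}''\) vary by at most \(1/(8\Lambda)\) on \(I\). If \(|D_{ij}'|\ge1/(2\Lambda)\) somewhere, the set \(\{|D_{ij}|\le\delta\}\) has length \(\lesssim\delta\). As \(\pi_{ij}\le m_i\), all such pairs together contribute \(\lesssim MN\delta\le M\eta\).

Every other relevant pair has \(|D_{ij}''|\ge1/(2\Lambda)\) somewhere. We sort the curves into \(\lesssim1\) classes according to the value of \(\gamma_i''\) at the left end of \(I\), using intervals of length \(1/(32\Lambda)\). It then suffices to bound the sum over \(i\in W\) and \(j\in B\), where \(W\) and \(B\) are two classes with
\begin{equation}\label{convexdiff}
D_{ij}''\ge1/(8\Lambda)\quad\text{on }I\text{ for all }i\in W,\ j\in B.
\end{equation}

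\medskip\noindent\textbf{Step 2.} We decompose according to the angle. For \(\sigma=2^l\sqrt\delta\), \(l=0,1,\dots\), let
\[T_{ij}^\sigma\coloneqq\{t\in I:|D_{ij}(t)|\le\delta,\ \sigma/2<|D_{ij}'(t)|\le\sigma\},\]
where the lower bound on \(|D_{ij}'|\) is omitted for \(l=0\). By \eqref{convexdiff} this set consists of at most two intervals and has length \(\lesssim\delta/\sigma\). Hence the scales \(\sigma>\eta\) contribute \(\lesssim MN\delta/\eta\le M\eta\) in total. There are \(O(\log(1/\delta))\) other scales. We fix one of them and show that it contributes \(\lesssim M\eta\).

Partition \(I\) into intervals \(J\) of length \(\sigma\), the last one possibly shorter, with left ends \(t_J\). A \emph{cell} is a triple \(R=(J,a,b)\) with \(a,b\in\mathbb Z\). A curve \(\gamma_i\) \emph{belongs} to \(R\) if
\[|\gamma_i(t_J)-a\sigma^2|\le4\Lambda\sigma^2\qquad\text{and}\qquad|\gamma_i'(t_J)-b\sigma|\le4\Lambda\sigma.\]
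Let \(W_R\subseteq W\) and \(B_R\subseteq B\) be the curves that belong to \(R\). For each \(J\), a curve belongs to \(\lesssim1\) cells. If \(T_{ij}^\sigma\) meets \(J\), then Taylor's formula and \(\delta\le\sigma^2\) give \(|D_{ij}(t_J)|\le(2+\Lambda)\sigma^2\) and \(|D_{ij}'(t_J)|\le(1+2\Lambda)\sigma\). So \(\gamma_i\) and \(\gamma_j\) belong to a common cell over \(J\), and it is enough to bound the sum of
\[P_R\coloneqq\sum_{i\in W_R,\,j\in B_R}\int_{J\cap T_{ij}^\sigma}\pi_{ij}\dd t.\]
The bounds \(\sum_j\pi_{ij}\le m_i\) and \(\pi_{ij}\le\min\{m_i,m_j\}\) give, respectively,
\begin{align}
P_R&\le\sigma\min\{m(W_R),m(B_R)\},\label{massbound}\\
P_R&\lesssim\frac\delta\sigma\min\{|W_R|,|B_R|\}\;m(W_R\cup B_R).\label{countbound}
\end{align}
Put \(\tau\coloneqq200\Lambda^2\sigma\). There are \(\lesssim1\) intervals \(J\) with \(t_J\) within \(\tau\) of an end of \(I\). By \eqref{massbound} their cells contribute \(\lesssim\sigma M\le\eta M\), and we disregard these cells from now on. Put \(\mu\coloneqq\eta\sigma^2/\delta\) and call \(R\) \emph{rich} if \(|W_R|,|B_R|\ge\mu\). Since \(\sum_Rm(W_R\cup B_R)\lesssim M/\sigma\), the cells that are not rich contribute \(\lesssim M\eta\) by \eqref{countbound}.

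\medskip\noindent\textbf{Step 3.} We claim that for every \(S\subseteq W\cup B\)
\begin{equation}\label{cellcount}
\#\{R:S\cap W_R\ne\emptyset\text{ and }S\cap B_R\ne\emptyset\}\lesssim|S|^{3/2}.
\end{equation}
Lower all curves of \(W\) by the same amount \(h\in[9\Lambda\sigma^2,10\Lambda\sigma^2]\). By \eqref{convexdiff} a lowered curve meets a curve of \(B\) at most twice, and for all but finitely many \(h\) these intersections are transversal. If \(i\in W_R\) and \(j\in B_R\), then
\[-18\Lambda\sigma^2\le D_{ij}(t_J)-h<0\qquad\text{and}\qquad|D_{ij}'(t_J)|\le8\Lambda\sigma,\]
and therefore
\[D_{ij}(t_J\pm\tau)-h\ge-18\Lambda\sigma^2-8\Lambda\sigma\tau+\frac{\tau^2}{16\Lambda}>0.\]
So the two curves now cross twice over \((t_J-\tau,t_J+\tau)\).

Shrink \(I\) slightly, so that no two curves agree at its ends, and extend the curves by constants. They become pseudo-parabolas, and we cut those in \(S\) according to Theorem \ref{cutting}. For every cell counted in \eqref{cellcount}, a curve belonging to it must be cut over \([t_J-\tau,t_J+\tau]\). A given cut serves \(\lesssim1\) intervals \(J\) and \(\lesssim1\) cells over each of them. This proves \eqref{cellcount}.

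\medskip\noindent\textbf{Step 4.} Let \(q_i\ge0\) be any weights with sum \(q\). We show that
\begin{equation}\label{weightedcount}
\#\{R:q(W_R)\ge1\text{ and }q(B_R)\ge1\}\lesssim q^{3/2}.
\end{equation}
We may assume \(q\ge1\). Form \(S\) by selecting each \(i\in W\cup B\) independently with probability \(\min\{1,q_i\}\). Each cell in \eqref{weightedcount} is counted in \eqref{cellcount} with probability at least \((1-1/e)^2\). Moreover \(\mathbb E|S|^{3/2}\le(q+q^2)^{3/4}\le2q^{3/2}\), so \eqref{weightedcount} follows by taking expectations.

We apply this once with \(q_i=1/\mu\) and once with \(q_i=m_i/y\), where \(y>0\). The number of rich cells with \(m(W_R),m(B_R)\ge y\) is thus \(\lesssim\min\{N/\mu,M/y\}^{3/2}\). By \eqref{massbound},
\[\sum_{R\text{ rich}}P_R\lesssim\sigma\int_0^\infty\min\Big\{\frac N\mu,\frac My\Big\}^{3/2}\dd y=3M\sigma\Big(\frac N\mu\Big)^{1/2}=3M\eta.\qedhere\]
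\end{proof}

\begin{proof}[Proof of Theorem \ref{boundary}]
We show that there is an absolute constant \(\kappa\in(0,1)\) such that, for \(0<\delta\le1/(2n)\),
\begin{equation}\label{goal}
\left|\int_\Omega u\,\partial^\alpha\varphi\dd x\right|\le C\delta^{-k-1}\norm{u-g}_{L^1(\Sigma)}+CM(n\delta)^\kappa\log(1/\delta).
\end{equation}
The theorem follows with \(K=2(k+1)/\kappa\) on taking \(\delta=(M\log n)^{-2/\kappa}/(2n)\). The left hand side of \eqref{goal} is always at most \(CM\), so we may assume that \(n\delta\) is smaller than any given constant. Steps 1 to 3 treat \(d=3\).

\medskip\noindent\textbf{Step 1.} We localise in the space of planes. For \(p=(w,b)\) in the unit sphere \(S^3\subset\R^4\), let \(\ell_p(x)=w\cdot x+b\) and \(H_p=\{\ell_p=0\}\). By homogeneity we can write \(u=\sum_ic_i(\ell_{p_i})_+^k\) with \(p_i\in S^3\) and \(\sum_i|c_i|\le M\). We have to estimate \(\sum_ic_i\Phi(p_i)\), where
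\[\Phi(p)\coloneqq\int(\ell_p)_+^k\,\partial^\alpha\varphi\dd x.\]
This function is Lipschitz and vanishes unless \(H_p\) meets \(\operatorname{supp}\varphi\). It satisfies \(\Phi(-p)=(-1)^{k+1}\Phi(p)\), because \(\partial^\alpha\varphi\) annihilates \(P_k\).

Suppose that \(H_{p_0}\) meets \(\operatorname{supp}\varphi\). Since \(\omega\) is a cap, \(H_{p_0}\) contains a point \(z_0\in\Sigma\). Since \(\omega\) is convex, \(H_{p_0}\) is not the tangent plane at \(z_0\). Hence we can parametrise a piece of \(\Sigma\) as
\[X(s,t)=z_0+se_1+te_2+\zeta(s,t)e_3,\qquad(s,t)\in Q\coloneqq[-3r,3r]\times[-r',r'],\]
with an orthonormal basis \(e_1,e_2,e_3\) and \(\nabla^2\zeta>0\), in such a way that the following holds. For all \(p\) in a neighbourhood \(U\) of \(p_0\), the function \(h_p\coloneqq\ell_p\circ X\) satisfies \(\partial_sh_p\ge c_0>0\) on \(Q\), and for every \(t\in[-r',r']\) it has a zero with \(|s|<r\). By compactness and a finite partition of unity consisting of even functions, we may assume that \(\Phi\) has compact support in \(U\cup(-U)\).

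Both sides of the desired estimate are continuous in the parameters. By Sard's theorem we may thus assume that the planes \(H_{p_i}\) meet \(\Sigma\) transversally and that the resulting curves meet each other transversally. Then, for almost every \(t\), all zeros of the functions \(h_{p_i}(\cdot,t)\) are simple. Each of these functions is affine, strictly convex or strictly concave. So it has at most one zero with positive slope and at most one with negative slope.

\medskip\noindent\textbf{Step 2.} We match the kinks on one fibre. Fix such a \(t\) and let \(v(s)\coloneqq(u-g)(X(s,t))\). Let the index \(a\) run through the at most \(2n\) pairs consisting of a neuron \(i(a)\) and a zero \(s_a\in(-3r,3r)\) of \(h_{p_{i(a)}}(\cdot,t)\). Denote the slope at this zero by \(\beta_a\). In the sense of distributions,
\begin{equation}\label{atoms}
v^{(k+1)}=\sum_am_a\boldsymbol\delta_{s_a}+v_0,\qquad m_a=k!\,c_{i(a)}|\beta_a|\beta_a^{k-1},\qquad\norm{v_0}_{L^\infty}\le CM,
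\end{equation}
where \(\boldsymbol\delta_s\) is the Dirac mass at \(s\).

For \(p\in\pm U\) put \(\Psi(p)\coloneqq\Phi(p)/(k!\,|\beta|\beta^{k-1})\), where \(\beta\) is the slope of \(h_p(\cdot,t)\) at its only zero. Put \(\Psi(p)\coloneqq0\) otherwise. Then \(\Psi\) is even, and it is bounded and Lipschitz uniformly in \(t\). With \(\Psi_a\coloneqq\Psi(p_{i(a)})\) we have
\[\sum_ic_i\Phi(p_i)=\sum_am_a\Psi_a,\]
and \(\Psi_a\ne0\) implies \(|s_a|<r\) and \(|\beta_a|\ge c_0\).

Choose smooth functions \(\chi_l\ge0\) supported in subintervals of \((-2r,2r)\) of length \(\delta\) with bounded overlap. We require that \(|\chi_l^{(k+1)}|\le C\delta^{-k-1}\) and that \(\sum_l\chi_l\le1\), with equality on \([-r,r]\). Only \(O(n)\) of them are non-zero at some \(s_a\). Testing \eqref{atoms} with these gives
\begin{equation}\label{balance}
\sum_l\Big|\sum_a\chi_l(s_a)m_a\Big|\le C\delta^{-k-1}\norm{v}_{L^1}+CMn\delta.
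\end{equation}
For fixed \(l\), let \(x_a^\pm\) be the positive and negative parts of \(\chi_l(s_a)m_a\) and let \(x^\pm\coloneqq\sum_ax_a^\pm\). Put \(\pi_l(a,b)\coloneqq x_a^+x_b^-/\max\{x^+,x^-\}\), with \(0/0=0\). This matches positive with negative mass and leaves exactly \(|x^+-x^-|\) unmatched, so
\[\Big|\sum_a\chi_l(s_a)m_a\Psi_a\Big|\le\norm{\Psi}_\infty|x^+-x^-|+\sum_{a,b}\pi_l(a,b)\,|\Psi_a-\Psi_b|.\]
The quantity \(\pi^t(a,b)\coloneqq\sum_l\big(\pi_l(a,b)+\pi_l(b,a)\big)\) is symmetric and measurable in \(t\), and \(\sum_b\pi^t(a,b)\le|m_a|\). It vanishes unless \(s_a,s_b\in(-2r,2r)\) and \(|s_a-s_b|\le\delta\). Summing over \(l\) and using \eqref{balance}, we arrive at
\begin{equation}\label{fibre}
\Big|\sum_ic_i\Phi(p_i)\Big|\le C\delta^{-k-1}\norm{v}_{L^1}+CMn\delta+\sum_{a,b:\ \Psi_a\ne0}\pi^t(a,b)\,|\Psi_a-\Psi_b|.
\end{equation}

\medskip\noindent\textbf{Step 3.} We estimate the last sum on average over \(t\). Let \(\delta\le\varrho<\min\{c_0,1\}\). The zeros \(b\) with \(|\beta_b|<\varrho\) satisfy \(\sum_b|m_b|\le C\varrho M\), so they contribute at most \(C\varrho M\). Near any other zero \(a\), the zero set of \(h_{p_{i(a)}}\) is a graph \(s=\gamma_a(t)\). We call a pair of such zeros \emph{close} if
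\[|\gamma_a'(t)-\gamma_b'(t)|+|\gamma_a''(t)-\gamma_b''(t)|\le\varrho,\]
and \emph{distant} otherwise.

Consider a curve \(z(t)=X(\gamma(t),t)\). Its velocity \(z'\ne0\) is tangent to \(\Sigma\), while \(z''\) has a non-zero normal component because the second fundamental form is definite. Thus \(z'\) and \(z''\) are linearly independent, and a plane containing the curve equals \(z+\operatorname{span}\{z',z''\}\). This plane, regarded as a point of \(S^3/\{\pm1\}\), is a smooth function of \((\gamma,t,\gamma',\gamma'')\in Q\times\R^2\). If \(\Psi_a\ne0\), then \(\gamma_a'\) and \(\gamma_a''\) are bounded by a constant. Since \(\Psi\) is even and Lipschitz, each close pair that contributes to \eqref{fibre} has \(|\Psi_a-\Psi_b|\le C\varrho\). So the close pairs also contribute at most \(C\varrho M\).

For the distant pairs, split \([-r',r']\) into \(O(\varrho^{-2})\) intervals \(I\) of length at most \(c\varrho^2\), with \(c\) small. Consider a zero of \(h_{p_i}\) in \((-2r,2r)\times I\) with \(|\partial_sh_{p_i}|\ge\varrho\). It continues to a graph \(\gamma\) over all of \(I\) which stays in \(Q\) and along which \(|\partial_sh_{p_i}|\ge\varrho/2\). Indeed, as long as this bound holds we have \(|\gamma'|\le C/\varrho\), so \(\gamma\) and \(\partial_sh_{p_i}\) change by at most \(Cc\varrho\). Implicit differentiation bounds the first three derivatives of \(\gamma\) by \(\Lambda\coloneqq C\varrho^{-5}\).

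Each neuron gives at most two such graphs over \(I\), and they are disjoint. Graphs of different neurons meet at most twice, since two planes intersect in at most a line and a line meets the graph of the strictly convex function \(\zeta\) at most twice. We give the graphs of neuron \(i\) the weight \(C|c_i|\), which dominates the corresponding \(|m_a|\). Lemma \ref{matching} then applies with \(N\le2n\) to the restriction of \(\pi^t\) to the distant pairs. After summing over the intervals \(I\) we obtain, with an absolute constant \(C_1\),
\[\int_{-r'}^{r'}\sum_{(a,b)\text{ distant}}\pi^t(a,b)\dd t\le C\varrho^{-C_1}M(n\delta)^{1/3}\log(1/\delta).\]
The average of \eqref{fibre} over \(t\) therefore gives
\[\Big|\sum_ic_i\Phi(p_i)\Big|\le C\delta^{-k-1}\norm{u-g}_{L^1(\Sigma)}+CM\Big(n\delta+\varrho+\varrho^{-C_1}(n\delta)^{1/3}\log(1/\delta)\Big).\]
The choice \(\varrho=(n\delta)^\kappa\) with \(\kappa=1/(3C_1+3)\) proves \eqref{goal} for \(d=3\).

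\medskip\noindent\textbf{Step 4.} Let \(d>3\). The operator \(\partial^\alpha\) is a linear combination of \((k+1)\)-th directional derivatives, so after a rotation it suffices to treat \(\partial_1^{k+1}\). Write \(x=(x',y)\in\R^3\times\R^{d-3}\), where \(y\) ranges over the compact projection \(Y\) of \(\operatorname{supp}\varphi\). Then \(u(\cdot,y)\) is a network in three variables of width \(n\) and path norm at most \(CM\).

The slice at \(y\in Y\) meets the open convex set \(\omega\), so it is transversal to \(\Sigma\). Hence the section \(\Sigma_y\) is a smooth, positively curved part of the boundary of the section \(\omega_y\), and it meets every line through \(\omega_y\). Steps 1 to 3 use nothing else about the domain. The finitely many charts chosen for a given \(y\) persist, with the same sets \(U\) and uniform bounds, for all nearby values of \(y\). Thus \eqref{goal} holds on the slices with a constant that is uniform on \(Y\). We integrate over \(Y\) and conclude with the coarea inequality \(\int_Y\norm{u-g}_{L^1(\Sigma_y)}\dd y\le\norm{u-g}_{L^1(\Sigma)}\).
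\end{proof}

\subsection{The role of the weight bound and of the dimension}

In this section we also allow \(M_n=\infty\) and \(d=2\). The liminf inequality for \(F\) and Theorem \ref{main}(i) remain valid with the same proofs. We first show that ReLU networks lock at a polynomial penalty even if their weights are unrestricted, as they are in \cite{MZ19}.

\begin{theorem}[Locking with arbitrary weights]\label{unbounded}
Let \(k=1\), \(d\ge3\), \(M_n=\infty\), and let \(\Omega\) be strongly convex. If \(\lambda_n/n^{21}\to\infty\), then \((F_n)\) \(\Gamma\)-converges to \(F^{\mathrm{lock}}\), and all sequences of quasi-minimisers converge to zero in \(H^1(\Omega)\).
\end{theorem}

\begin{proof}
We slice \(\Omega\) into the planar domains \(\Omega_y=\{x\in\R^2:(x,y)\in\Omega\}\). Let \(Y\) be a compact set of values \(y\) with \(\Omega_y\ne\emptyset\), and consider the continuous seminorm
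\[[u]\coloneqq\int_Y\int_{\Omega_y}\int_{\Omega_y}|\nabla_xu(x',y)-\nabla_xu(x,y)|\dd x'\dd x\dd y\]
on \(H^1(\Omega)\). We will show that for \(u\in A_n(\infty)\) and small \(\eta>0\)
\begin{equation}\label{seminorm}
[u]\le C\eta^{-10}n^{21/2}\norm{u}_{L^2(\partial\Omega)}+C\eta\norm{\nabla u}_{L^2(\Omega)}.
\end{equation}
By \eqref{smalltrace} and weak lower semicontinuity, a weak limit \(u\in H^1_0(\Omega)\) of networks with bounded energy then has \([u]=0\) for every \(Y\). So it is affine with zero boundary values on almost every slice, and hence zero. The remaining assertions follow as before.

To prove \eqref{seminorm} we may assume by continuity that the kinks of the neurons meet the slices in pairwise non-parallel lines \(L_i(y)\). We call the points of \(L_i(y)\cap\partial\Omega_y\) the \emph{ends} of \(L_i(y)\). Put \(h\coloneqq(\eta/n)^4\). Given \((x,x',y)\), let \(S\) be the set of \(i\) for which \(L_i(y)\) separates \(x\) from \(x'\). We call the triple \emph{bad} if
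\begin{enumerate}
\item[(a)] some end lies within distance \(h\) of the line through \(x\) and \(x'\), or
\item[(b)] for some \(i\in S\) and \(j\notin S\), an end of \(L_i(y)\) lies within distance \(h\) of an end of \(L_j(y)\).
\end{enumerate}

\noindent\textbf{Step 1.} The bad triples have measure at most \(C\eta^2\). For a given end \(z\) and a given \(x\), the points \(x'\) in (a) have area at most \(Ch/|x-z|\). So (a) accounts for measure at most \(Cnh\).

For (b), fix \(i\ne j\). Let \(q(y)\) be the intersection of the two lines and let \(r(y)\) be its distance to \(\partial\Omega_y\). If two ends are within distance \(h\), the angle between the lines is at most \(Ch/r(y)\). With matching orientations, the half-planes that they bound then differ within \(\Omega_y\) by a set of area at most \(C\min\{1,h+h/r(y)\}\). If exactly one of the lines separates \(x\) from \(x'\), then \(x\) or \(x'\) lies in this set.

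As \(y_1\) varies, the point \((q(y),y)\) moves along a line with speed at least one. By strong convexity, the part of a line within distance \(\varepsilon\le1\) of \(\partial\Omega\) has length at most \(C\sqrt\varepsilon\). Thus \(|\{y\in Y:r(y)\le\varepsilon\}|\le C\sqrt\varepsilon\) for all \(\varepsilon>0\), and consequently \(\int_Y\min\{1,h/r(y)\}\dd y\le C\sqrt h\). Summing over the pairs gives the bound \(Cn^2\sqrt h=C\eta^2\). By the Cauchy--Schwarz inequality, the bad triples contribute at most \(C\eta\norm{\nabla u}_{L^2}\) to \([u]\).

\medskip\noindent\textbf{Step 2.} Take a triple that is not bad, with \(x\) and \(x'\) on none of the lines. Up to an affine function we can write \(u(\cdot,y)=\sum_ic_i(\ell_i)_+\) with affine \(\ell_i\) and \(\ell_i(x)<0\). The difference of the gradients at \(x'\) and \(x\) is \(\sum_{i\in S}c_i\nabla\ell_i\).

The line through \(x\) and \(x'\) divides \(\partial\Omega_y\) into two arcs. We follow one of them, \(J\), from the end beyond \(x\) to the end beyond \(x'\). Each \(\ell_i\) with \(i\in S\) has exactly one zero \(z_i\) on \(J\), where it turns from negative to positive. Since the triple is not bad, the arcs of length \(2h\) centred at the \(z_i\) lie in \(J\) and contain no zero of any \(\ell_j\) with \(j\notin S\). Each component \(Z\) of their union therefore begins and ends with an arc of length \(h\) on which \(u\) agrees with an affine function, say \(u_Z^-\) and \(u_Z^+\), and
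\[u_Z^+-u_Z^-=\sum_{i\in S:\ z_i\in Z}c_i\ell_i.\]
An affine function \(\ell\) satisfies \(|\nabla\ell|\le Ch^{-5/2}\norm{\ell}_{L^2}\) on an arc of length \(h\) with curvature comparable to one. To see this, rescale the tangential direction by \(h\) and the normal direction by \(h^2\). We sum over the at most \(2n\) arcs, which do not overlap, and find
\[|\nabla_xu(x',y)-\nabla_xu(x,y)|\le C\sqrt n\,h^{-5/2}\norm{u}_{L^2(\partial\Omega_y)}.\]
Integration and the coarea inequality give the first term of \eqref{seminorm}.
\end{proof}

For higher powers, including the cubic activation of \cite{EY18}, some bound on the weights is necessary in Theorem \ref{main}(ii).

\begin{proposition}\label{cubic}
Let \(k\ge3\), \(M_n=\infty\), and let \(\Omega\) be the unit ball. Then \((F_n)\) \(\Gamma\)-converges to \(F\) for every sequence \(\lambda_n\to\infty\).
\end{proposition}

\begin{proof}
For \(w\ne0\), a neuron is a \(C^2\) function of \((w,b)\) with values in \(H^1(\Omega)\), and
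\[(\partial_b^2-\Delta_w)(w\cdot x+b)_+^k=k(k-1)(1-|x|^2)(w\cdot x+b)_+^{k-2}.\]
Replacing derivatives by difference quotients, we see that every finite linear combination of the right hand sides is an \(H^1\)-limit of networks of a fixed width. It has zero trace, so a sufficiently fast decay of the step size gives a recovery sequence. These combinations are dense in \(H^1_0(\Omega)\), by Theorem \ref{approx} with exponent \(k-2\) applied to \(v/(1-|x|^2)\) for \(v\in C_c^\infty(\Omega)\).
\end{proof}

The assumption \(d\ge3\) is necessary as well. In the plane the kinks reach the boundary in isolated points, where they can cancel exactly.

\begin{proposition}[No locking in the plane]
Let \(k=1\) and let \(\Omega\subset\R^2\) be strongly convex. Then the shallow networks with zero boundary values are dense in \(H^1_0(\Omega)\). Hence \((F_n)\) \(\Gamma\)-converges to \(F\) whenever \(\lambda_n,M_n\to\infty\).
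\end{proposition}

\begin{proof}
Let \(v\in C_c^\infty(\Omega)\) and take \(v_n\) from Theorem \ref{approx}. Then \(v_n-v\) is Lipschitz with constant \(C/n\), and so is the restriction of \(v_n\) to \(\partial\Omega\). Let \(P\) be the polygon spanned by three fixed boundary points and the at most \(2n\) points where the kinks of \(v_n\) meet \(\partial\Omega\). On each component of \(\Omega\setminus P\) the function \(v_n\) is affine. Its gradient there is at most \(C/n\), since \(v\) vanishes near \(\partial\Omega\).

Triangulate \(P\) by diagonals. Let \(\tilde v_n\) be the piecewise linear interpolant of \(v_n\) on \(P\), and put \(\tilde v_n=v_n\) on \(\Omega\setminus P\). This function is continuous and is affine between non-crossing chords of \(\Omega\). Subtracting one neuron per chord leaves an affine function, so \(v_n-\tilde v_n\) is a shallow network with zero boundary values.

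Consider a triangle with sides \(l_1\le l_2\le l_3\). Its circumradius \(R\) is bounded by strong convexity, its largest angle has sine \(l_3/(2R)\), and its area is \(l_1l_2l_3/(4R)\). Thus \(|\nabla\tilde v_n|\le CR/(nl_3)\) on this triangle, and it contributes at most \(C/n^2\) to \(\int|\nabla\tilde v_n|^2\). There are at most \(2n+1\) triangles, so \(v_n-\tilde v_n\to v\) in \(H^1_0(\Omega)\).
\end{proof}

\subsection{Generalisation to nonlinear and higher order energies}

Theorem \ref{boundary} makes no reference to an equation. The threshold therefore carries over to abstract energies of the kind considered in \cite{MZ19}.

\begin{setting}\label{abstract}
Let \(\Omega\), \(\lambda_n\) and \(A_n\) be as in Setting \ref{setting}. Let \(1\le m\le k\), \(1<p<\infty\) and \(f\in W^{m,p}(\Omega)'\). Let \(E\colon W^{m,p}(\Omega)\to\R\) be bounded below, norm-continuous and weakly lower semicontinuous. We put
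\[F_n(u)=E(u)+\lambda_n\sum_{|\beta|<m}\norm{\partial^\beta u}^2_{L^p(\partial\Omega)}-f(u)\quad\text{for }u\in A_n.\]
The functionals \(F\) and \(F^{\mathrm{lock}}\) equal \(E-f\) on \(W^{m,p}_0(\Omega)\) and on \(P_k\cap W^{m,p}_0(\Omega)\), respectively. All three are \(\infty\) elsewhere.
\end{setting}

\begin{theorem}
In Setting \ref{abstract}, Theorem \ref{main} holds in \(W^{m,p}(\Omega)\) with \(n^{2k+2}\) replaced by \(n^{2(k+2-m)}\).
\end{theorem}

\begin{proof}
Bounded energy forces the traces of all derivatives of order less than \(m\) to be \(O(\lambda_n^{-1/2})\). Together with lower semicontinuity this gives the liminf inequality for \(F\). Theorem \ref{approx} with \(j=m\) and \(j=m-1\) provides the recovery sequences in case (i).

If \(u\in A_n\) and \(|\beta|=m-1\), then \(\partial^\beta u\) is a network of width \(n\) with exponent \(k-m+1\ge1\) and path norm at most \(k!\,M_n\). We apply Theorem \ref{boundary} to it, noting that \(K\) increases with \(k\). In case (ii) it follows that all derivatives of order \(k+1\) of a weak limit vanish on every cap. The rest of the proof is unchanged.
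\end{proof}

\subsubsection*{Examples: the \(p\)-Laplace and the biharmonic equation}

Let \(M_n=n^{o(1)}\). For \(E(u)=\frac1p\int_\Omega|\nabla u|^p\dd x\) and ReLU networks the threshold is \(n^{4+o(1)}\), whatever the value of \(p\). For the clamped biharmonic problem, with \(E(u)=\frac12\int_\Omega|\nabla^2u|^2\dd x\) and \(k\ge2\), it is \(n^{2k+o(1)}\).

\section{Conclusions and further research}

Universal approximation, exact integration, global optimisation and a diverging penalty do not together make the deep Ritz method consistent. For shallow ReLU\(^k\) networks with subpolynomial weights, the penalty may grow like any power of the width below \(2k+2\) and like no power above it. The trade-off in the known error estimates is real, and in the penalised energy norm it begins at \(\lambda_n=n^2\). Our results have the following limitations.
\begin{enumerate}
\item The sharp exponent is proved under the bound \(M_n=n^{o(1)}\). By Proposition \ref{cubic} a bound cannot be omitted in general. For ReLU networks with arbitrary weights on strongly convex domains we only show that the critical exponent lies between \(4\) and \(21\).
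\item Theorem \ref{rates} is sharp for the penalised energy norm. For the \(H^1\)-error alone it proves that a large penalty reduces the rate once \(a>k+2\), but it does not identify the exact rate.
\end{enumerate}
The following problems remain open.
\begin{enumerate}
\item Decide whether the critical exponent for ReLU networks with arbitrary weights is \(4\).
\item Identify the \(\Gamma\)-limit for \(\lambda_n=n^{2k+2}\).
\item Describe the locked limit outside the caps of a non-convex domain.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Babu\v{s}ka, 1973]{Bab73}
Babu\v{s}ka, I. (1973). The finite element method with penalty. \emph{Mathematics of Computation}, 27:221--228.

\bibitem[Dal Maso, 1993]{DM93}
Dal Maso, G. (1993). \emph{An Introduction to \(\Gamma\)-Convergence}. Birkh\"auser.

\bibitem[Dondl et al., 2021]{DMZ21}
Dondl, P., M\"uller, J., and Zeinhofer, M. (2021). Uniform convergence guarantees for the deep Ritz method for nonlinear problems. arXiv:2111.05637.

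\bibitem[E and Yu, 2018]{EY18}
E, W. and Yu, B. (2018). The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Communications in Mathematics and Statistics}, 6:1--12.

\bibitem[Janzer et al., 2024]{JJMT24}
Janzer, B., Janzer, O., Methuku, A., and Tardos, G. (2024). Tight bounds for intersection-reverse sequences, edge-ordered graphs and applications. arXiv:2411.07188.

\bibitem[Lu et al., 2021]{LLW21}
Lu, J., Lu, Y., and Wang, M. (2021). A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. arXiv:2101.01708.

\bibitem[Mao and Xu, 2025]{MX25}
Mao, T. and Xu, J. (2025). Configuration-dependent lower bounds for approximation by shallow ReLU\(^k\) networks on the sphere. arXiv:2510.04060.

\bibitem[Marcus and Tardos, 2006]{MT06}
Marcus, A. and Tardos, G. (2006). Intersection reverse sequences and geometric applications. \emph{Journal of Combinatorial Theory, Series A}, 113:675--691.

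\bibitem[M\"uller and Zeinhofer, 2019]{MZ19}
M\"uller, J. and Zeinhofer, M. (2019). Deep Ritz revisited. arXiv:1912.03937.

\bibitem[M\"uller and Zeinhofer, 2022]{MZ22}
M\"uller, J. and Zeinhofer, M. (2022). Error estimates for the deep Ritz method with boundary penalty. In \emph{Mathematical and Scientific Machine Learning}. arXiv:2103.01007.

\bibitem[Pramanik et al., 2022]{PYZ22}
Pramanik, M., Yang, T., and Zahl, J. (2022). A Furstenberg-type problem for circles, and a Kaufman-type restricted projection theorem in \(\R^3\). arXiv:2207.02259.

\bibitem[Shmalo, 2026]{Shm26}
Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

\bibitem[Siegel and Xu, 2022]{SX22}
Siegel, J. W. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU\(^k\) activation functions. \emph{Applied and Computational Harmonic Analysis}, 58:1--26.

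\bibitem[Wolff, 2000]{Wol00}
Wolff, T. (2000). Local smoothing type estimates on \(L^p\) for large \(p\). \emph{Geometric and Functional Analysis}, 10:1237--1288.

\bibitem[Xu, 2020]{Xu20}
Xu, J. (2020). Finite neuron method and convergence analysis. \emph{Communications in Computational Physics}, 28:1707--1745.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{approx}]
Let \(\Omega\subseteq B_R(0)\). For \(\psi\in C^{k+1}([-R,R])\) and an integer \(N\ge0\), there is a univariate network \(\psi_N\) of width \(N\) and path norm at most \(C\norm{\psi}_{C^{k+1}}\) with
\begin{equation}\label{spline}
\norm{\psi-\psi_N}_{W^{j,\infty}}\le C(1+N)^{j-k-1}\norm{\psi}_{C^{k+1}}\quad\text{for }j=0,\dots,k.
\end{equation}
For \(N\le k\) we take \(\psi_N=0\). Otherwise we take a spline quasi-interpolant of degree \(k\) on \(N-k\) equal intervals, for which \eqref{spline} is the classical error estimate. Its first polynomial piece is a combination of \(k+1\) fixed neurons with knots to the left of \(-R\), with coefficients at most \(C\norm{\psi}_{C^{k+1}}\). Each interior knot adds one neuron, whose coefficient is the jump of \(\psi_N^{(k)}/k!\). By \eqref{spline} with \(j=k\) this jump is at most \(C\norm{\psi}_{C^{k+1}}/N\), which bounds the path norm.

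Now let \(s=(d+2)(k+2)\) and extend \(v\) to a periodic function with comparable \(C^s\)-norm. Its Fourier series has the form
\[v(x)=\sum_\xi a_\xi\cos(\xi\cdot x+\beta_\xi),\qquad|a_\xi|\le C(1+|\xi|)^{-s}\norm{v}_{C^s},\]
where \(\xi\) runs through a lattice. Each cosine is a ridge function whose profile has \(C^{k+1}\)-norm at most \(C(1+|\xi|)^{k+1}\). We apply \eqref{spline} to it with \(N_\xi=\lfloor cn(1+|\xi|)^{-d-1}\rfloor\), where \(c\) is so small that \(\sum_\xi N_\xi\le n\). The sum \(v_n\) of these networks, weighted by the \(a_\xi\), has path norm at most \(C\norm{v}_{C^s}\) and satisfies
\[\norm{v-v_n}_{W^{j,\infty}(\Omega)}\le Cn^{j-k-1}\sum_\xi|a_\xi|(1+|\xi|)^{(d+2)(k+1)}\le Cn^{j-k-1}\norm{v}_{C^s}.\qedhere\]
\end{proof}

\end{document}
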